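# Reinforcement Learning for Temporal Specifications: Convergence Happens at Few Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for reachability and LTL specifications can be learned in the limit. The time this takes depends on quantities that can be arbitrarily small, such as the minimum transition probability and the value gap. We show that the number of phases of convergence has a bound independent of them.

Consider an MDP with at most $d$ distinct transition probabilities, which may be arbitrary reals, whose product with the specification automaton has $n$ states. As the accuracy improves and the horizon grows with it, the set of near-optimal policies changes only inside $O(d\log n)$ accuracy windows of the form $(\rho^2,\rho]$. This yields a learner that needs no information about the probabilities, converges to an exactly optimal policy, and with high probability changes its output only $O(d\log n)$ times. For a fixed number of automaton priorities, its convergence time is polynomial in a hitting time and the inverse value gap.

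We also determine the price of speed. For reachability with $n\ge d^2$, converging in time of polynomial degree $\gamma$ costs $\Theta(d(1+\log n/\log\gamma))$ changes, once $d$, $n$ and $\gamma$ exceed absolute constants.

## 1 Introduction

Reinforcement learning (RL) asks for a good policy in a Markov decision process (MDP) that can only be simulated. For discounted rewards, a number of samples fixed in advance suffices to come close to the optimum (Kearns & Singh, 2002).

Goals such as reachability, safety and recurrence are more naturally written in Linear Temporal Logic (LTL), and for them no such number exists (Alur et al., 2022; Yang et al., 2022). PAC algorithms therefore assume a bound on a hidden quantity. Examples are the minimum transition probability $p_{\min}$ (Ashok et al., 2019), a recurrence time (Perez et al., 2024), and an expected conditional distance (Svoboda et al., 2024).

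Without such knowledge one can still learn in the limit. Le et al. (2024) and Palasamudram et al. (2026) give learners whose outputs are almost surely optimal from some point on. The latter work, which is our starting point, halves its accuracy parameter in every stage. It relates the onset of optimality to $p_{\min}$ and to the gap $\varepsilon_{\mathsf{diff}}$ between optimal and suboptimal policies, and it bounds this gap when all probabilities are rational.

These guarantees say little about the path to optimality. Both parameters can be arbitrarily small in an MDP of fixed size. More samples can reveal a rare transition, break a near-tie, or show that a slow policy wins in the end, and each of these can overturn the current answer. Two questions arise. *How often can the answer change as the accuracy improves? Can a learner converge quickly and still withdraw only a bounded number of policies?*

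We answer both in terms of two counts. One is the number $n$ of states in the product of the MDP and the specification. The other is a parameter $d$ that is at most the number of distinct transition probabilities. For an integer $C\ge2$, let

$$B=d\,\bigl(1+24\log_C(5n)\bigr).\tag{1}$$

1. **Few scales (Theorem 4.1).** Below accuracy $2^{-C}$, all changes in the set of near-optimal policies occur in at most $B$ windows $(\rho^C,\rho]$. The same windows serve all specifications of a given size.

2. **A fast learner with few revisions (Theorem 3.3).** A simple learner converges almost surely to an exactly optimal policy, and with high probability it revises its output at most $B$ times. It need not know $d$. It can serve any finite set of specifications at once, with the same total number of revisions. For fixed $C$ and a fixed number of priorities, its convergence time is polynomial.

3. **The trade-off is tight (Corollary 5.2).** For $n\ge d^2$, no learner of comparable speed improves on (1) by more than a constant factor, even for reachability. Without any requirement on speed, the worst-case number of revisions for LTL is exactly $|S|(|S|-1)|A|$ (Theorem 5.3).

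**Related work.** Chang & Bansal (2026) give a model-free asymptotic learner for reachability in MEC-free MDPs. Akshay et al. (2026) show that samples alone cannot certify almost-sure reachability. Boone & Tuynman (2025) identify Blackwell optimal policies in the limit in communicating MDPs, and characterize when a learner can stop. These works concern convergence and certification, and not the number of withdrawn outputs. Low-switching RL (Qiao et al., 2022) counts changes of the data-collecting policy at a fixed horizon, and its switching bounds for near-optimal regret grow with time.

Counting mind changes is classical in inductive inference (Case & Smith, 1983), where it has been tied to algebraic dimension (Stephan & Ventsov, 2001). Forcing a statistical learner to flip by successively smaller perturbations appears in Kelly & Mayo-Wilson (2010), and Appendix B uses that argument. Our main concern is to bound the number of changes and the time together.

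For rational data, Cramer's rule and root bounds limit *how small* a critical scale can be (Asadi et al., 2024; Allamigeon et al., 2026; Palasamudram et al., 2026). For real data there is no such limit, and we bound *how many* separated scales there are. Lemma 4.2 is a quantitative relative of Abhyankar's (1956) inequality between the rank of a valuation and the transcendence degree. Its closest linear analogue is Goemans' lemma on geometrically decreasing subset sums (see Radzik, 1992). Its proof combines the pigeonhole argument of Siegel's lemma with a dimension count like that of Rónyai et al. (2001).

## 2 Preliminaries

**Markov Decision Process (MDP).** An MDP is $\mathcal M=(S,A,s_0,P)$, where $S$ and $A$ are finite sets of size at least two and $P(s,a,\cdot)$ is a distribution on $S$, called a *row*. Policies may be randomized and may depend on the history.

The *parameter count* $d=d(\mathcal M)$ is the least $d\ge1$ for which there are reals $\theta_1,\dots,\theta_d$ such that every row has at most one entry outside $\{0,\theta_1,\dots,\theta_d\}$. It is at most the number of distinct positive transition probabilities, and at most $|S|(|S|-1)|A|$.

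**Formal Specifications and Reachability.** A specification $\mathcal L$ is given by a deterministic parity automaton over $S\times A$ with at most $q$ states and priorities in $\{1,\dots,c\}$. A run is accepted if the least priority seen infinitely often is even. This covers all LTL and $\omega$-regular specifications. We put $n=|S|q$ and assume without loss of generality that $c\le q+1\le n$. Reaching a set $G\subseteq S$ is the case $q=c=2$: the priority is 1 until $G$ has been read and 2 afterwards.

Let $J(\pi)$ be the probability of acceptance under $\pi$, and let $J^*=\sup_\pi J(\pi)$. Let $\Pi_{\mathcal L}$ be the finite set of memoryless deterministic policies of the product of $\mathcal M$ and the automaton. It contains a policy of value $J^*$ (Chatterjee et al., 2004).

Two further parameters enter only the time bounds.

- The *gap* $\varepsilon_{\mathsf{diff}}$ is the least positive value of $J^*-J(\pi)$ over $\pi\in\Pi_{\mathcal L}$, or 1 if there is none.
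- In the Markov chain induced by $\pi\in\Pi_{\mathcal L}$, call a state an *anchor* if it lies in a bottom strongly connected component and has the least priority there. The *hitting time* $\tau\ge1$ is the largest expected time to the next anchor, over all such $\pi$ and all starting states. It is finite.

For a finite set of specifications we take the least gap and the largest hitting time.

**Reinforcement Learning.** A learner knows $S$, $A$, $s_0$ and the specification. In each step it plays an action or resets the simulator. From some step on, it also outputs a policy $\pi_t$ at every step $t$. It is *asymptotically optimal* if $J(\pi_t)\to J^*$ almost surely on every MDP.

**Definition 2.1 (Revisions and convergence time).** A *revision* is a step $t$ at which $\pi_t$ is defined and $\pi_{t+1}\ne\pi_t$. We write $N$ for the total number of revisions, and $T$ for the first step from which the output is always defined and optimal.

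With several specifications, the output is a tuple of policies. It is optimal if all its components are, and any change of the tuple counts as one revision.

## 3 Convergence with Few Revisions

### 3.1 Overview and Intuition

We keep the staged design and the summable failure probabilities of Palasamudram et al. (2026), and add three ingredients.

1. A single scale $\varepsilon$ controls both the accuracy and the horizon. Comparing two policies then amounts to finding the sign of a rational function of $\varepsilon$.
2. A released policy is kept until a later stage refutes it. Every correct refutation therefore exhibits a zero of such a function.
3. Each stage raises $\varepsilon$ to the power $C$, so these zeros are far apart. Section 4 shows that $d$ real parameters cannot produce more than $B$ zeros that far apart.

### 3.2 Core Algorithmic Concepts

**Stopped values.** Fix $\varepsilon\in(0,1)$. At each visit to a product state of priority $i$, stop the run with probability $\varepsilon^{2i}$. A run stopped in this way wins if $i$ is even. Let $J_\varepsilon(\pi)$ be the probability of winning, and put

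$$r_\varepsilon(\pi)=\max_{\sigma\in\Pi_{\mathcal L}}J_\varepsilon(\sigma)-J_\varepsilon(\pi).$$

A policy $\pi\in\Pi_{\mathcal L}$ is *good at scale* $\varepsilon$ if $r_\varepsilon(\pi)\le\varepsilon$. Priority-dependent stopping is a known device (Gimbert & Zielonka, 2007; Hahn et al., 2020). We need the following error bound.

**Lemma 3.1.** For every $\pi\in\Pi_{\mathcal L}$, we have $|J_\varepsilon(\pi)-J(\pi)|\le2\tau\varepsilon^2$.

**Model estimation.** We explore in the manner of Kearns & Singh (2002).

**Lemma 3.2.** There is a procedure $\mathrm{Estimate}(h,\eta,\delta)$ that returns an MDP $\widehat{\mathcal M}$ within $\mathrm{poly}(|S|,|A|,h,1/\eta,\log(1/\delta))$ simulator and computation steps. With probability at least $1-\delta$, under every policy the laws of the first $h$ steps in $\mathcal M$ and $\widehat{\mathcal M}$ are within total variation distance $\eta$.

Both lemmas are proved in Appendix A. Stage $k$ uses

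$$\varepsilon_k=2^{-C^k},\qquad h_k=\lceil\varepsilon_k^{-2c}\ln(8/\varepsilon_k)\rceil,\qquad\widehat{\mathcal M}_k=\mathrm{Estimate}(h_k,\ \varepsilon_k/8,\ \delta2^{-k}).$$

Let $\hat r_k$ denote $r_{\varepsilon_k}$ computed in $\widehat{\mathcal M}_k$. Evaluating and minimizing $\hat r_k$ takes polynomial time by linear programming, because the run stops with positive probability at every step.

Call stage $k$ *accurate* if the guarantee of Lemma 3.2 holds in it. In either model, a run survives $h_k$ steps with probability at most $\varepsilon_k/8$. An accurate stage therefore estimates all stopped values within $\varepsilon_k/4$, and so

$$|\hat r_k(\pi)-r_{\varepsilon_k}(\pi)|\le\varepsilon_k/2\qquad\text{for all }\mathcal L\text{ and all }\pi\in\Pi_{\mathcal L}.\tag{2}$$

**Critical scales.** For a specification $\mathcal L$ and policies $\pi,\sigma\in\Pi_{\mathcal L}$, let

$$f_{\pi,\sigma}(\varepsilon)=J_\varepsilon(\sigma)-J_\varepsilon(\pi)-\varepsilon.$$

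Section 4 shows that this is a rational function with no poles in $(0,1)$. A number $\rho\in(0,1)$ is a *critical scale* of $\mathcal M$ if, for some specification with at most $q$ states, some $f_{\pi,\sigma}$ vanishes at $\rho$ but not identically. On an interval without critical scales, the set of good policies is constant for every such specification.

### 3.3 Main Algorithm

**Algorithm 1.** The input is a finite set $\Phi$ of specifications, an integer $C\ge2$, and $\delta\in(0,1)$. Start in mode *train*. For $k=1,2,\dots$:

1. Compute $\widehat{\mathcal M}_k$.
2. If the stage began in mode *train*, release for each $\mathcal L\in\Phi$ a policy $\pi_{\mathcal L}\in\Pi_{\mathcal L}$ with $\hat r_k(\pi_{\mathcal L})=0$. Switch to mode *test*.
3. If the stage began in mode *test* and $\hat r_k(\pi_{\mathcal L})>2\varepsilon_k$ for some $\mathcal L\in\Phi$, switch to mode *train*.

The output at any step is the tuple released most recently.

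**Theorem 3.3.** On every MDP, Algorithm 1 has the following properties.

(a) Almost surely, its output is eventually constant and exactly optimal.

(b) $\Pr[N\le B]\ge1-\delta$ and $\mathbb E[N]\le B+\delta$, where $B$ is given by (1).

(c) With probability at least $1-\delta$,

$$T\le\mathrm{poly}\bigl(|S|,|A|,\log(1/\delta)\bigr)\cdot(4\tau/\varepsilon_{\mathsf{diff}})^{O(cC^2)}.$$

The computation up to that step is polynomial in this bound, $n$ and $|\Phi|$.

*Proof.* Let $Z$ be the number of inaccurate stages. Then $\mathbb E[Z]\le\delta$. Hence $Z$ is almost surely finite, and $Z=0$ with probability at least $1-\delta$.

*Convergence.* Let $K$ be the least $k\ge1$ with $\varepsilon_k\le\varepsilon_{\mathsf{diff}}/(4\tau)$. For $k\ge K$, the error in Lemma 3.1 is at most $\varepsilon_k/2$. If stage $k$ is also accurate, then (2) gives

$$\bigl|\hat r_k(\pi)-(J^*-J(\pi))\bigr|\le\tfrac32\varepsilon_k.$$

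Optimal policies then have $\hat r_k\le\frac32\varepsilon_k$. Since $\varepsilon_{\mathsf{diff}}\ge4\varepsilon_k$, all other policies have $\hat r_k\ge\frac52\varepsilon_k$. Such a stage releases only optimal policies, and its test is passed exactly by the optimal tuples.

Consequently, if all stages from some $k\ge K$ on are accurate, the output is optimal and constant from the end of stage $k+1$. This proves (a).

With $\varepsilon_0=1/2$, minimality of $K$ gives $\varepsilon_{K+1}=\varepsilon_{K-1}^{C^2}\ge(\varepsilon_{\mathsf{diff}}/4\tau)^{C^2}$. Summing the cost in Lemma 3.2 over the first $K+1$ stages proves (c).

*Revisions.* A *term* is the sequence of stages from a training stage $i$ to the next failed test, at stage $k$. Terms are disjoint, and each revision follows the end of its own term.

Suppose that stages $i$ and $k$ are both accurate, and let $\pi$ be a policy that failed the test. By (2),

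$$r_{\varepsilon_i}(\pi)\le\varepsilon_i/2\qquad\text{and}\qquad r_{\varepsilon_k}(\pi)>3\varepsilon_k/2.$$

Let $\sigma$ maximize $J_{\varepsilon_k}$. Then $f_{\pi,\sigma}(\varepsilon_i)<0<f_{\pi,\sigma}(\varepsilon_k)$, so there is a critical scale $\rho\in(\varepsilon_k,\varepsilon_i)$. In particular $\rho<2^{-C}$.

Any later term starts at stage $k+1$ or later. A critical scale $\rho'$ obtained from it satisfies

$$\rho'<\varepsilon_{k+1}=\varepsilon_k^C<\rho^C.$$

By Theorem 4.1 below, at most $B$ terms have accurate first and last stages. At most $Z$ terms remain. Hence $N\le B+Z$, which proves (b). ∎

**Remark 3.4.** The schedule alone bounds the revisions by about $\log_C\log(4\tau/\varepsilon_{\mathsf{diff}})$. This grows slowly and is often smaller than $B$, but it is unbounded over MDPs of any fixed size. Part (b) shows that the number of revisions stops growing at $B$, whatever the probabilities are.

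## 4 Bound on the Number of Critical Scales

For an integer $R\ge2$, call positive reals $\rho_1,\dots,\rho_m$ an *$R$-chain* if $\rho_1\le2^{-R}$ and $\rho_{j+1}\le\rho_j^R$ for all $j<m$.

**Theorem 4.1.** Every $C$-chain of critical scales has length at most $B$. Consequently, the critical scales in $(0,2^{-C}]$ are covered by at most $B$ windows of the form $(\rho^C,\rho]$.

This statement concerns the MDP alone. Between two windows, every policy that is good at the coarse end is still good at the fine end, however far apart the ends are.

The proof is a counting argument. The powers of a long chain behave like place values, so their integer combinations take very many distinct values. All these values come from integer polynomials with only $d$ variables of high degree, and there are too few such polynomials.

Write $\|F\|$ for the sum of the absolute values of the coefficients of $F$, so that $\|FG\|\le\|F\|\,\|G\|$. Let $X=(X_1,\dots,X_d)$.

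**Lemma 4.2.** Let $\kappa\ge1$ be an integer and let $\theta\in\mathbb R^d$. Let $F_1,\dots,F_m\in\mathbb Z[X,Y]$ have total degree at most $\kappa$ and norm at most $2^\kappa$. Suppose that $\rho_1,\dots,\rho_m$ is an $R$-chain, that no $F_j(\theta,Y)$ is the zero polynomial, and that $F_j(\theta,\rho_j)=0$ for all $j$. Then

$$R^m\le4m\,\kappa^{m+1}\binom{mR\kappa+d}{d}.\tag{3}$$

*Proof.* *Step 1: reducing the powers of one root.* Fix $j$. Delete from $F_j$ the leading powers of $Y$ whose coefficients vanish at $\theta$. The hypotheses are preserved, and now

$$F_j=a_j(X)Y^g+G_j(X,Y),\qquad a_j(\theta)\ne0,\quad\deg_YG_j<g,\quad1\le g\le\kappa.$$

Define polynomials $U_e$ of degree less than $g$ in $Y$ as follows. Put $U_0=1$. Given $U_e=b(X)Y^{g-1}+V$ with $\deg_YV<g-1$, put

$$U_{e+1}=a_jYV-bG_j=a_jYU_e-bF_j.$$

By the first expression, $\deg_XU_e\le e\kappa$ and $\|U_e\|\le2^{e\kappa}$. By the second, $U_e(\theta,\rho_j)=a_j(\theta)^e\rho_j^e$.

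For $0\le e<R$, let $W_{j,e}=a_j^{R-e}U_e$. For $\mathbf e\in\{0,\dots,R-1\}^m$, let

$$W_{\mathbf e}(X,Y_1,\dots,Y_m)=\prod_{j=1}^mW_{j,e_j}(X,Y_j).$$

Then $\|W_{\mathbf e}\|\le2^{\kappa Rm}$. Each $W_{\mathbf e}$ has degree at most $mR\kappa$ in $X$ and degree less than $\kappa$ in each $Y_j$. So all of them are supported on a common set of at most

$$D=\kappa^m\binom{mR\kappa+d}{d}$$

monomials. Moreover,

$$W_{\mathbf e}(\theta,\rho_1,\dots,\rho_m)=a\,\rho^{\mathbf e},\qquad\text{where }\rho^{\mathbf e}=\prod_j\rho_j^{e_j}\text{ and }a=\prod_ja_j(\theta)^R\ne0.\tag{4}$$

*Step 2: the chain gives many distinct numbers.* Order the vectors $\mathbf e$ as numerals in base $R$, with $e_1$ the least significant digit. Passing to the next numeral multiplies $\rho^{\mathbf e}$ by

$$\rho_j/(\rho_1\cdots\rho_{j-1})^{R-1}$$

for some $j$. By the chain condition this ratio is nonincreasing in $j$, so it is at most $\rho_1\le2^{-R}$. Each $\rho^{\mathbf e}$ therefore strictly exceeds $2^R-1$ times the finite sum of all later ones. It follows that the $2^{R\cdot R^m}$ sums

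$$\sum_{\mathbf e}z_{\mathbf e}\rho^{\mathbf e},\qquad z_{\mathbf e}\in\{0,\dots,2^R-1\},$$

are pairwise distinct.

*Step 3: counting.* By (4), the integer polynomials $\sum_{\mathbf e}z_{\mathbf e}W_{\mathbf e}$ are pairwise distinct as well. Their coefficients have absolute value at most $R^m2^R2^{\kappa Rm}\le2^{3\kappa Rm}$. Each coefficient thus takes at most $2^{4\kappa Rm}$ values. Hence $R^{m+1}\le4\kappa Rm\,D$, which is (3). ∎

*Proof of Theorem 4.1.* *Critical scales are roots of small polynomials.* Let $\theta$ witness $d=d(\mathcal M)$. In every row of $P$, replace each non-exceptional entry by $0$ or by the matching variable $X_i$. Replace the exceptional entry, if there is one, by 1 minus the other entries. For $\pi\in\Pi_{\mathcal L}$, this gives a symbolic transition matrix $P_\pi(X)$ of the product chain. The norms of the entries in any of its rows sum to at most $2n-1$.

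Let $\Lambda(Y)$ be the diagonal matrix with entry $Y^{2i}$ at each state of priority $i$. Let $w(Y)$ be the vector with that entry at states of even priority and 0 elsewhere. At $(X,Y)=(\theta,\varepsilon)$, the vector $v$ of stopped values solves

$$\bigl(I-(I-\Lambda)P_\pi\bigr)v=w.$$

For $0<\varepsilon<1$ the matrix is invertible, because $(I-\Lambda)P_\pi$ is nonnegative with all row sums below 1.

Each row of the augmented matrix has total norm at most $4n$ and entries of degree at most $2c+1$. By Cramer's rule,

$$J_\varepsilon(\pi)=\frac{E_\pi(\theta,\varepsilon)}{H_\pi(\theta,\varepsilon)},$$

where $E_\pi$ and $H_\pi$ are integer polynomials of degree at most $n(2c+1)$ and norm at most $(4n)^n$. Put

$$F=E_\sigma H_\pi-E_\pi H_\sigma-YH_\pi H_\sigma.$$

On $(0,1)$, the functions $F(\theta,\cdot)$ and $f_{\pi,\sigma}$ have the same zeros. Also $\deg F\le2n(2n+1)+1\le7n^2$ and $\|F\|\le3(4n)^{2n}\le2^{7n^2}$. So Lemma 4.2 applies to every chain of critical scales, with $\kappa=7n^2$. The vector $\theta$ is the same for all specifications.

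*Solving (3).* Let $\Gamma=(5n)^8$, so that $\Gamma\ge72\kappa^4$. Consider an $R$-chain of critical scales of length $m$, where $d<m\le2d$. Then

$$4m\le8^d,\qquad\kappa^{m+1}\le\kappa^{3d},\qquad\binom{mR\kappa+d}{d}\le\bigl(3(2R\kappa+1)\bigr)^d\le(9R\kappa)^d.$$

Hence (3) gives $R^{m-d}\le\Gamma^d$. If $R>\Gamma$, this excludes $m=2d$. It then excludes all longer chains, since a prefix of a chain is a chain. So for $R>\Gamma$, every $R$-chain of critical scales satisfies

$$m<2d\qquad\text{and}\qquad m\le d(1+\log_R\Gamma).\tag{5}$$

If $C>\Gamma$, apply (5) with $R=C$. Otherwise let $\ell=\lfloor\log_C\Gamma\rfloor+1$. In a $C$-chain of length $m$, the elements $\rho_\ell,\rho_{2\ell},\dots$ form a $C^\ell$-chain, and $C^\ell>\Gamma$. Using (5) and $\log_C\Gamma\ge1$, we get

$$m<2d\ell\le2d(1+\log_C\Gamma)\le d(1+3\log_C\Gamma)=B.$$

*Windows.* There are finitely many critical scales. Take the largest one $\rho\le2^{-C}$, discard all those in $(\rho^C,\rho]$, and repeat. The chosen scales form a $C$-chain, so there are at most $B$ of them. ∎

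## 5 Lower Bounds

### 5.1 The Price of Speed

Call a learner for reachability *$\gamma$-fast* if, for all $S$, $A$, $s_0$ and $G$, there is a constant $K_0$ such that on every MDP with these data

$$\Pr\bigl[T\le K_0(\tau/\varepsilon_{\mathsf{diff}})^\gamma\bigr]\ge0.9.$$

The constant may depend on the size of the MDP in any way.

**Theorem 5.1.** There is an absolute constant $c_0$ with the following property. Let $d\ge3$ and $\gamma\ge2$ be integers, and let $|S|\ge c_0d$. For every $\gamma$-fast learner there is a reachability task with $|S|$ states, two actions and $d(\mathcal M)\le d$ on which

$$\mathbb E[N]=\Omega\bigl(d\,(1+\log_\gamma(|S|/d))\bigr).$$

The idea is to store many signs in one probability, at successively finer scales. Each sign determines one decision, and that decision is an exact tie when the sign is absent. A fast learner cannot wait to find out whether more signs follow.

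*Proof.* Let $R=3\gamma$, $p=\lfloor(d-1)/2\rfloor$ and $m=p\ell$, where $\ell\ge1$ is fixed below. For words $u$ over $\{\pm1\}$ and for $1\le j\le\ell$, define

$$\varphi_u(x)=\tfrac12+\sum_{h=1}^{|u|}u_hx^{R^h},\qquad\psi_j(x,y)=\prod_{|u|<j}\bigl(y-\varphi_u(x)\bigr).$$

The product includes the empty word.

*The MDP.* The MDP uses fair coins and, for each block $\beta\in\{1,\dots,p\}$, two coins with biases $x_\beta$ and $y_\beta$. A tree of fair flips leads from $s_0$ to one of $m$ decision states. At decision $g=(\beta-1)\ell+j$, where $1\le j\le\ell$, the policy picks a sign.

The MDP then draws a random sign with mean $\alpha_j\psi_j(x_\beta,y_\beta)$, where $\alpha_j>0$ depends only on $j$ and $\ell$. It moves to an absorbing target if the two signs agree, and to an absorbing failure state otherwise. Actions have no effect elsewhere.

The random sign is built in three steps.

- To obtain mean $x^e$, flip the $x$-coin $e$ times. Return $+1$ if all flips succeed, and a fair sign otherwise. Means $y$ and $1/2$ are obtained in the same way. Negating the result negates the mean.
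- A factor $y-\varphi_u(x)$ has at most $\ell+1$ such terms. Pad them with zero terms to the next power of two that is at least $\ell+1$, and select one by fair flips. This gives a fixed positive multiple of the factor.
- Process the factors one after another and remember the product of the signs. This multiplies the means.

Thus $d(\mathcal M)\le2p+1\le d$. The number of states is $O(p\ell^22^\ell R^{\ell-1})$, which is at most $c_0p(8R)^{\ell-1}$ for a suitable $c_0$. Take

$$\ell=1+\lfloor\log_{8R}(|S|/(c_0p))\rfloor$$

and pad the MDP with unreachable absorbing states. Apart from its absorbing states the MDP is acyclic, so $\tau\le|S|+2$. It suffices to force $m/4$ revisions in expectation.

*The instances.* Let $0<\xi\le1/4$, and let $b$ be a word over $\{\pm1\}$ of length at most $m$. Let $b^\beta$ be the part of $b$ in positions $(\beta-1)\ell+1,\dots,\beta\ell$, which may be short or empty. Define $\mathcal M_b$ by

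$$x_\beta=\xi^{R^{(\beta-1)\ell}},\qquad y_\beta=\varphi_{b^\beta}(x_\beta).$$

Consider decision $g=(\beta-1)\ell+j$. If $g>|b|$, then $|b^\beta|<j$. So $\psi_j(x_\beta,y_\beta)=0$, and the decision is a tie.

Now let $g\le|b|$. Each word $u$ with $|u|<j$, padded with zeros, first differs from $b^\beta$ at some position $h\le j$. The factor $y_\beta-\varphi_u(x_\beta)$ then has sign $b^\beta_h$ and absolute value at least $x_\beta^{R^h}/2$.

Exactly $2^{j-h}$ words $u$ first differ at position $h$. This number is odd only for $h=j$, and $\sum_{h\le j}2^{j-h}R^h\le2R^j$. Therefore

$$\operatorname{sign}\psi_j(x_\beta,y_\beta)=b_g,\qquad|\psi_j(x_\beta,y_\beta)|\ge2^{-2^\ell}\xi^{2R^g}.$$

A policy is thus optimal in $\mathcal M_b$ exactly when it plays $b_g$ with probability one at every decision $g\le|b|$. Moreover, $\varepsilon_{\mathsf{diff}}(\mathcal M_b)\ge\alpha\,\xi^{2R^{|b|}}$ for some $\alpha>0$ that is independent of $\xi$ and $b$.

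*The deadlines.* Put $t_g=\lceil K_1\xi^{-2\gamma R^g}\rceil$ for $0\le g\le m$. Since the learner is $\gamma$-fast, we can choose $K_1$ independently of $\xi$ so that, on each $\mathcal M_b$, the output at step $t_{|b|}$ is defined and optimal with probability at least $0.9$.

Suppose that $b'$ extends $b$ and $|b|=g$. Corresponding rows of $\mathcal M_b$ and $\mathcal M_{b'}$ are within total variation distance $2\xi^{R^{g+1}}$. The laws of the learner's first $t_g$ steps are then within $2t_g\xi^{R^{g+1}}$. This tends to 0 as $\xi\to0$, because $R>2\gamma$.

Draw $b$ uniformly from $\{\pm1\}^m$ and run the learner on $\mathcal M_b$. Fix $1\le g\le m$, and compare with the instances given by the prefixes of $b$ of lengths $g-1$ and $g$. Up to errors that vanish with $\xi$:

- the output at $t_{g-1}$ is defined with probability at least $0.9$;
- with probability at least $0.9$, the output at $t_g$ is a policy that surely plays $b_g$ at decision $g$;
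- the output at $t_{g-1}$ is such a policy with probability at most $1/2$, because the shorter prefix is independent of $b_g$.

So a revision occurs in $[t_{g-1},t_g)$ with probability at least $0.3-o(1)$. These $m$ intervals are disjoint. For small $\xi$, some $b$ therefore has $\mathbb E[N]\ge m/4$. ∎

**Corollary 5.2.** Let $\gamma$ be an integer above a suitable absolute constant, let $d\ge3$, and let $|S|\ge\max\{c_0d,d^2\}$. Consider reachability tasks with $|S|$ states and $d(\mathcal M)\le d$. The best worst-case expected number of revisions of a $\gamma$-fast learner on these tasks is

$$\Theta\Bigl(d\Bigl(1+\frac{\log|S|}{\log\gamma}\Bigr)\Bigr).$$

*Proof.* The lower bound is Theorem 5.1, since $|S|/d\ge\sqrt{|S|}$. For the upper bound, apply Theorem 3.3 with $c=2$, $\delta=0.1$ and a suitable $C=\Theta(\sqrt\gamma)$. ∎

### 5.2 Learners without a Deadline

Let $d_{\max}=|S|(|S|-1)|A|$. If $C>(5n)^{24d_{\max}}$, then $B<d(\mathcal M)+1$. With probability at least $1-\delta$, Algorithm 1 then makes at most $d(\mathcal M)\le d_{\max}$ revisions, whatever the size of the specifications. Waiting longer cannot improve this worst case.

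**Theorem 5.3.** Fix an asymptotically optimal learner and $\beta>0$.

(a) For all $|S|,|A|\ge2$, there are an LTL specification and an MDP with $\Pr[N\ge d_{\max}]>1-\beta$.

(b) For all $|S|\ge7$ and $|A|\ge2$, there is a reachability task with

$$\Pr\Bigl[N\ge2\bigl\lfloor\tfrac{|S|-3}{4}\bigr\rfloor^2(|A|-1)\Bigr]>1-\beta.$$

The proof is in Appendix B.

## 6 Concluding Remarks and Future Work

The values of the transition probabilities determine where the critical scales lie, and hence how long learning takes. The number of separated critical scales is bounded by the number of distinct probabilities times the logarithm of the number of states, up to a constant. This gives temporal specifications a finite guarantee that holds uniformly over all MDPs of a given size and is compatible with polynomial convergence time.

The guarantee does not tell the learner which revision is its last, and it does not count changes of the exploration policy. Our results are theoretical, and we have not optimized the exponent in Theorem 3.3(c). When $d$ is comparable to $n$ or larger, we do not know whether polynomial-time learners need the logarithmic factor.

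## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $\lambda=\varepsilon^2$, and couple the stopped run with the infinite run. Almost surely, the infinite run enters a bottom component and is accepted exactly when the anchors of that component have even priority. The two outcomes therefore agree whenever the run stops at an anchor.

The probability of stopping before the first anchor is at most $\tau\lambda$. Suppose that the first anchor has priority $i$. Every visit to an anchor then stops the run with probability $\lambda^i$. So the expected number of excursions from anchors that begin before stopping is at most $\lambda^{-i}$.

Each excursion visits at most $\tau$ non-anchor states in expectation, all of priority at least $i+1$. It therefore stops at one of them with probability at most $\tau\lambda^{i+1}$. In total, the outcomes differ with probability at most $\tau\lambda+\lambda^{-i}\tau\lambda^{i+1}=2\tau\lambda$. ∎

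*Proof of Lemma 3.2.* Call a state-action pair *known* once it has been sampled $\nu$ times. In $\widehat{\mathcal M}$, a known pair has the empirical row of its first $\nu$ samples, and an unknown pair is a self-loop. By Hoeffding's inequality and a union bound over pairs and subsets of $S$, a value

$$\nu=O\bigl((h/\eta)^2(|S|+\log(|S||A|/\delta))\bigr)$$

ensures that, with probability at least $1-\delta/2$, every known row is within total variation distance $\eta/(3h)$ of the true row. When the known rows are this accurate, the first $h$ steps of any policy in the two models can be coupled so that they agree up to the first choice of an unknown pair, except with probability $\eta/3$.

The procedure repeats the following. By dynamic programming, it finds a policy that maximizes the probability of playing an unknown pair within $h$ steps of $\widehat{\mathcal M}$. If this probability is at most $2\eta/3$, it returns $\widehat{\mathcal M}$. The coupling then gives the required distance $\eta$. Otherwise it resets the simulator and runs that policy for $h$ steps.

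While the known rows are accurate, each such run plays an unknown pair with conditional probability at least $\eta/3$. At most $|S||A|\nu$ runs can do so. Cap the number of runs at $O((|S||A|\nu+\log(2/\delta))/\eta)$, and return the current model if the cap is reached. By a Chernoff bound, the probability of reaching the cap with all known rows accurate is at most $\delta/2$. ∎

## B Proof of Theorem 5.3

A policy is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

**Lemma B.1.** Fix a specification and $\varepsilon>0$. Let $\mathfrak M_0,\dots,\mathfrak M_m$ be nonempty sets of MDPs with the same $S$, $A$ and $s_0$. Suppose that for every $j<m$ and $\mathcal M\in\mathfrak M_j$ there are MDPs $\mathcal M^x\in\mathfrak M_{j+1}$ such that:

- $\mathcal M^x\to\mathcal M$ as $x\downarrow0$;
- each policy that is $\varepsilon$-optimal in $\mathcal M$ fails to be $\varepsilon$-optimal in $\mathcal M^x$ for all sufficiently small $x$.

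Then, for every asymptotically optimal learner and every $\beta>0$, some MDP in $\mathfrak M_m$ has $\Pr[N\ge m]>1-\beta$.

*Proof.* We find by induction an MDP $\mathcal M_j\in\mathfrak M_j$ and a step $t_j$ such that the following event $E_j$ has probability greater than $1-\beta$ on $\mathcal M_j$: at least $j$ revisions occur before $t_j$, and $\pi_{t_j}$ is $\varepsilon$-optimal in $\mathcal M_j$. For $j=0$ this follows from asymptotic optimality.

Let $E_j^x$ be the event that $E_j$ holds and $\pi_{t_j}$ is not $\varepsilon$-optimal in $\mathcal M_j^x$. By dominated convergence, its probability on $\mathcal M_j$ tends to that of $E_j$ as $x\downarrow0$. Also, the law of the first $t_j$ steps on $\mathcal M_j^x$ converges in total variation to the law on $\mathcal M_j$.

For small $x$, the event $E_j^x$ therefore has probability greater than $1-\beta$ on $\mathcal M_{j+1}=\mathcal M_j^x$. For large $t_{j+1}$, this remains true after we also require $\pi_{t_{j+1}}$ to be $\varepsilon$-optimal in $\mathcal M_{j+1}$. On that event the output has changed once more. ∎

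*Proof of Theorem 5.3(a).* Fix an action $a_0$. The specification has two requirements:

- every pair $(s,a)$ occurs infinitely often;
- the number of triples $(s,a,s')$ that occur infinitely often is even exactly when the first action is $a_0$.

This is an LTL property over the alphabet $S\times A$.

Fix a cycle through all states. Let $\mathfrak M_j$ consist of the MDPs in which every action follows this cycle with positive probability and exactly $|S||A|+j$ triples have positive probability. Here $0\le j\le d_{\max}$. Obtain $\mathcal M^x$ by giving one missing triple probability $x$ and rescaling its row.

Almost surely, if all pairs occur infinitely often, then the triples that do so are exactly those of positive probability. The optimal value is therefore 1, attained by playing the correct first action and then playing uniformly at random. A $\frac13$-optimal policy must choose a correct first action with probability at least $\frac23$. Whether $a_0$ is correct alternates with $j$, so Lemma B.1 applies with $\varepsilon=\frac13$. ∎

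*Proof of Theorem 5.3(b).* Let $r=\lfloor(|S|-3)/4\rfloor$ and $p=|S|-3-2r\ge2r$. Put $w_i=\frac12+\frac{i}{2r}$. The states are:

- an absorbing target and an absorbing failure state;
- hubs $h_1,\dots,h_p$, with $s_0=h_1$;
- gates $u_0,\dots,u_r$ and $l_1,\dots,l_r$.

Gate $u_i$ has payoff $w_i$, and gate $l_i$ has payoff $w_{i-1}$. At a gate, every action other than $a_0$ *cashes in*: it reaches the target with probability equal to the payoff, and fails otherwise. Action $a_0$ follows the cycle $h_1\to\dots\to h_p\to u_0\to h_1$. All remaining pairs are initially self-loops. Number the $Q=p(|A|-1)$ self-looping pairs at hubs from 1 to $Q$.

We perform $m=rQ$ modifications, indexed in lexicographic order by $(i,z)$ with $1\le i\le r$ and $1\le z\le Q$. Modification $(i,z)$ has a parameter $x\in(0,1)$. It multiplies the row of pair $z$ by $1-x$, then adds mass $xz/Q$ to $u_i$ and mass $x(1-z/Q)$ to $l_i$. If $z=Q$, it also lets action $a_0$ move from $l_i$ and from $u_i$ to $h_1$ with probability $x$. Let $\mathfrak M_j$ contain the MDPs obtained from the first $j$ modifications, with arbitrary parameters.

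We claim that every MDP in $\mathfrak M_j$ has value $v_j=\frac12+\frac{j}{2m}$. This is clear for $j=0$. Otherwise let $(i,z)$ be the last modification.

For the lower bound, note that the agent can almost surely return to the hubs from all gates of index less than $i$. It can therefore repeat pair $z$ until it reaches $l_i$ or $u_i$, and cash in there. This earns $w_{i-1}+z/(2rQ)=v_j$.

For the upper bound, if $z=Q$ then no reachable gate pays more than $v_j$. If $z<Q$, assign to $l_i$ and $u_i$ their payoffs, to the target 1, to the failure state 0, and to every other reachable state $v_j$. No action increases this function in expectation, so the value is at most $v_j$. The claim follows.

Now let $\varepsilon=1/(5m)$, and let $\pi$ be $\varepsilon$-optimal in $\mathcal M\in\mathfrak M_j$. Let $\mu$ be the probability that $\pi$ reaches neither the target nor the failure state. Every other state has value at least $\frac12$. Switching from $\pi$ to an optimal policy at a late time thus shows that $v_j\ge J(\pi)+\mu/2$. Hence the probability that $\pi$ never fails is

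$$J(\pi)+\mu\le2v_j-J(\pi)\le v_j+\varepsilon.$$

Let $\mathcal M^x$ be the result of the next modification. The probability of failing within any fixed number of steps is continuous at $x=0$. Therefore

$$\limsup_{x\downarrow0}J^{\mathcal M^x}(\pi)\le v_j+\varepsilon<v_{j+1}-\varepsilon.$$

Lemma B.1 now forces $m\ge2r^2(|A|-1)$ revisions. ∎
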